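\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb R}
\newcommand{\cplx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Pin}{\Pi^{\mathrm{in}}}
\newcommand{\Pout}{\Pi^{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Grad}{Grad}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
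\newtheorem{corollary}[theorem]{Corollary}

\title{Gossip with periodic global averaging can beat\\ both of its parts on quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods with periodic global averaging (PGA) exchange vectors with neighbors at every iteration and compute an exact network average every $\tau$ iterations. We ask whether the two operations together can achieve more than the better one alone. We consider strongly convex quadratic problems, one exact gradient per agent and iteration, a graph of diameter $D$, and an average Hessian whose $j$th largest eigenvalue lies in $[1,\lambda_j]$. With $\cT(\ell)=\min_k\{k+\ell\sqrt{\lambda_{k+1}}\}$, we give a method that needs
\[
\cT(\min\{\tau,D\})+\min\{D,\tau\cT(1)\}
\]
iterations, up to one logarithmic factor. The first term is necessary for every randomized method. The whole expression is necessary for linear methods with commonly known coefficients, a class that contains gradient tracking, standard local-update methods and conjugate gradients. For ridge regression with trace condition number $\kappa$, dimension at least $\kappa$, and $\tau\le D\le\kappa$, the best linear method thus needs about $D^{2/3}\kappa^{1/3}$ iterations with gossip alone, $\tau\kappa^{1/3}$ with PGA alone, and $D+\tau^{2/3}\kappa^{1/3}$ with both. A smaller polynomial separation holds for arbitrary methods with polylogarithmic word length. The proofs rest on two lower bounds for linear systems, one trading rounds against matrix--vector products and one trading rounds against bits.
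\end{abstract}

\section{Introduction}

We consider a network of $n$ agents and the problem
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\reals^d,
\end{equation}
in which agent $i$ can evaluate only the gradient of $f_i$. Two forms of communication are in common use. In \emph{gossip}, agents exchange vectors with their neighbors in a graph, as in gradient tracking (GT) \cite{DS16,NOS17}. In \emph{periodic global averaging} (PGA), an All-Reduce operation returns an exact average once every $\tau$ iterations, as in methods with local updates \cite{KKM20,NAYU23}.

Chen et al.\ \cite{CYZ21} combined the two operations in stochastic gradient descent. Feng and Jiang \cite{FJ24} combined them in GT and obtained the method GT-PGA. They argue that the combination improves on GT and on local updates alike, and they leave open how PGA compares with repeated gossip (multi-consensus). Their comparisons concern upper bounds and experiments for particular recursions. They do not decide whether a better method could do equally well with just one of the two operations.

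The standard complexity theory suggests that it could. For problems with condition number~$\kappa$, methods whose iterates stay in the span of past gradients need order $\sqrt\kappa$ successive exchanges between two distant agents \cite{AS15,SBB17}. On a graph of diameter $D$ an exchange takes about $\min\{\tau,D\}$ iterations. Accelerated gradient descent attains the resulting bound $\min\{\tau,D\}\sqrt\kappa$, up to a logarithm, by using only the faster operation. Later work gives optimal gossip methods \cite{KSR20} and treats nonuniform local curvature \cite{YK26} and limited bandwidth \cite{Tyu26}.

We show that the conclusion changes when the eigenvalues of the Hessian decay, as they do in regression with bounded features. The $k$ largest eigenvalues can be removed by a preconditioner, which requires many averages but few successive ones. The rest of the problem requires successive averages, one at a time. Gossip suits the first task, because a pipeline delivers one average per iteration after a delay of order $D$. PGA suits the second, because its delay is only $\tau$. Our main work is to prove that this division cannot be improved.

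The ingredients of our method are known. They are randomized subspace iteration \cite{HMT11}, low-rank preconditioning \cite{GOS16,FTU23}, pipelined summation on a tree \cite{Pel00}, and the heavy-ball method \cite{Pol64}. On a single machine, a cost of the form $k+\sqrt{\lambda_{k+1}}$ goes back to the analysis of conjugate gradients \cite{AL86}; see \cite{LZX23,DLNR24} for recent upper and lower bounds of this kind. The benefit of adding a narrow global channel to a local network has been studied for graph problems \cite{AHK20}.

The existing lower bounds that we know do not suffice here. Span arguments exclude the random probes from which a preconditioner is built. Bounds for randomized matrix--vector algorithms either take the dimension polynomially larger than the number of queries \cite{SER18,CDL23}, or reach $\Omega(d)$ queries only for condition number of order $d^2$ \cite{BHSW20}. We need to bound the number of \emph{rounds} when a constant fraction of $d$ queries is allowed. For protocols restricted only by message length, \cite{AS15} treats one round and \cite{DKS19} treats one pass over the data. We need polynomially many rounds.

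Our contributions, for strongly convex quadratics with exact gradients, are the following.
\begin{itemize}
\item For every connected graph, period and eigenvalue profile, we determine up to a logarithmic factor the iteration complexity of \emph{linear} methods, defined in Section~\ref{sec:algo}. One of its two terms is a lower bound for all methods (Theorem~\ref{thm:main}).
\item We show that gossip with PGA can be polynomially faster than each operation alone. This holds among linear methods, and also among arbitrary methods with polylogarithmic word length (Theorem~\ref{thm:digital} and Corollary~\ref{cor:ridge}). We do not determine the exact complexity in the latter model.
\item We prove that a randomized solver for a $d$-dimensional positive definite system of condition number $\kappa$, shared by two parties, needs $\Omega(\sqrt\kappa)$ rounds or $\Omega(d)$ matrix--vector products (Lemma~\ref{lem:queries}). Parties that know their own matrices, and send $d\omega$ bits per round with $\omega\ge\log d$, still need $\Omega(\sqrt\kappa)$ rounds when $d\ge C\kappa^2\omega$ (Lemma~\ref{lem:bits}). Neither result makes a span assumption.
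\end{itemize}
Section~\ref{sec:algo} gives the model, the method and the main results. Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\tran Px$. The space $\cplx^m$ is identified with $\reals^{2m}$ through $\inprod xy=\Real x^*y$. We set $\cos(x,y)=\inprod xy/(\|x\|\|y\|)$, with value zero if $x=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Pipelined preconditioning with periodic global averaging}\label{sec:algo}

We first describe the methods under comparison. The agents share a random seed and know the graph and the parameters of the problem class. Iteration $t=1,2,\ldots$ has three steps.
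\begin{enumerate}
\item Each agent evaluates its own gradient at one point.
\item Each agent sends one vector in $\reals^d$ to each neighbor (gossip).
\item If $\tau$ divides $t$, each agent submits one vector in $\reals^d$, and all agents receive the average.
\end{enumerate}
All other computation is free. A method \emph{solves} a class in $K$ iterations if, on every instance, the output $\hat x_i$ of each agent after $K$ iterations satisfies
\begin{equation}\label{eq:goal}
\Prob\big(\|\hat x_i-x^\star\|\le\epsilon\|x^\star\|\big)\ge2/3 .
\end{equation}
Here $x^\star$ is the solution of \eqref{eq:prob} and $\epsilon\in(0,1/2]$.

The digits of one real number can encode a whole matrix. The limit of one vector per average therefore has force only under some restriction on the method. We consider two.
\begin{itemize}
\item Call a quantity \emph{common} if every agent can compute it at the moment it is used. A method is \emph{linear} if each query point, message and submitted vector is a common vector plus a linear combination, with common scalar coefficients, of the gradients and messages that the agent holds. The common vectors and coefficients may differ between agents and may depend nonlinearly on the seed and on earlier averages. The output is unrestricted.
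\item A method is \emph{digital with word length $\omega$} if all messages and submitted vectors have integer entries of absolute value less than $2^\omega$. These entries may encode anything.
\end{itemize}
Allowing a fixed number of vectors per message and per average changes only the constants below. With this allowance GT-PGA, SCAFFOLD, Chebyshev-accelerated multi-consensus, and conjugate gradients with averaged Hessian products are all linear methods.

Our method, Algorithm~\ref{alg:main}, communicates only through a subroutine $\Grad(X)$. Given a common matrix $X=[x_1,\ldots,x_p]$, it delivers $[\nabla f(x_1),\ldots,\nabla f(x_p)]$ to every agent. It uses either $p$ global averages or a pipeline on a spanning tree, whichever is faster (Lemma~\ref{lem:batch}). All agents perform the remaining computations on identical data, so the method is linear.

\begin{algorithm}[t]
\caption{Pipelined preconditioning with periodic global averaging}\label{alg:main}
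\begin{algorithmic}[1]
\State Input: rank $k\in\{0,\ldots,d\}$ and number of steps $t_{\max}$.
\State Set $s=\lambda_{k+1}$, $q=\lceil\log_2(16d^2)\rceil$, $\theta=(8s)^{-1/2}$, and $P=sI$.
\If{$k\ge1$}
\State Draw a standard Gaussian $\Omega\in\reals^{d\times(k+2)}$ from the seed. Set $Y=\Omega$ and $g=\Grad(0)$.
\State Repeat $q$ times: $Y\gets\Grad(Y)-g\mathbf 1^\tran$.
\State Let $V$ be an orthonormal basis of the range of $Y$, and set $Z=\Grad(V)-g\mathbf 1^\tran$.
\State Set $P=\frac12(ZV^\tran+VZ^\tran)+4sI$.
\EndIf
\State Set $x^{(-1)}=x^{(0)}=0$.
\For{$t=0,\ldots,t_{\max}-1$}
\State $x^{(t+1)}=x^{(t)}-P^{-1}\Grad(x^{(t)})+(1-\theta)^2(x^{(t)}-x^{(t-1)})$.
\EndFor
\State Output $x^{(t_{\max})}$.
\end{algorithmic}
\end{algorithm}

Our gossip step is more flexible than multiplication by a fixed mixing matrix $W$. On graphs of bounded degree, such as rings and grids, the difference is a constant factor. To see this, color the agents so that agents within distance two have different colors, and let one color transmit while the others send zero. If $W$ is nonzero on the edges, each multiplication by $W$ then delivers separate messages.

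The results use two assumptions.

\begin{assumption}[Network]\label{ass:net}
There are $n\ge3$ agents. The graph is undirected. It is either connected with diameter $D$, or has no edges, in which case $D=\infty$. The period $\tau$ is a positive integer, or $\tau=\infty$ if there is no averaging. At least one of $\tau$ and $D$ is finite.
\end{assumption}

\begin{assumption}[Eigenvalue profile]\label{ass:profile}
Numbers $\lambda_1\ge\cdots\ge\lambda_d\ge\lambda_{d+1}:=1$ are given. Each $f_i(x)=\frac12x^\tran H_ix-b_i^\tran x$ has $H_i\succeq0$. The $j$th largest eigenvalue of $H:=\frac1n\sum_iH_i$ lies in $[1,\lambda_j]$ for every $j$. Moreover, $b:=\frac1n\sum_ib_i$ has norm one, and $\|b_i\|\le n$ for all $i$.
\end{assumption}

The conditions on $b$ and $b_i$ serve only to bound word lengths. The profile constrains only the average Hessian. Our lower bounds use this freedom and place all unknown data on two agents. Define
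\begin{equation}\label{eq:T}
\cT(\ell):=\min_{0\le k\le d}\Big\{k+\ell\sqrt{\lambda_{k+1}}\Big\},\qquad
K^\star:=\cT(\min\{\tau,D\})+\min\{D,\tau\cT(1)\}.
\end{equation}
For $\ell\ge1$ we have $\ell\le\cT(\ell)\le\ell\,\cT(1)$.

\begin{theorem}[Iteration complexity]\label{thm:main}
Let Assumption~\ref{ass:net} hold, and consider the class defined by Assumption~\ref{ass:profile}.
\begin{enumerate}
\item[(a)] With suitable $k$ and $t_{\max}$, Algorithm~\ref{alg:main} solves the class in $CK^\star\log(d\lambda_1/\epsilon)$ iterations.
\item[(b)] Every method that solves the class needs at least $c\,\cT(\min\{\tau,D\})$ iterations, even with messages of unlimited size.
\item[(c)] Every linear method that solves the class needs at least $cK^\star$ iterations.
\end{enumerate}
\end{theorem}

We read the theorem as follows, ignoring the logarithm.
\begin{itemize}
\item Gossip alone has complexity $\cT(D)$. PGA alone has complexity $\tau\cT(1)$ among linear methods. If $\tau\le D\le\cT(\tau)$, the combination has complexity $\cT(\tau)$, and Algorithm~\ref{alg:main} is optimal among all methods.
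\item For the flat profile $\lambda_1=\cdots=\lambda_d=\kappa$ with $d\ge\min\{\tau,D\}\sqrt\kappa$, we get $K^\star\asymp\min\{\tau,D\}\sqrt\kappa$. An analysis based on the condition number alone thus cannot show a benefit from combining the operations.
\item Suppose a linear method uses the graph only to compute exact averages one after another, each in order $D$ iterations. This idealized multi-consensus is PGA with period of order $D$, so it costs $D\cT(1)$. The same graph permits $\cT(D)$, which can be polynomially smaller.
\end{itemize}

The next theorem replaces linearity by a bound on the word length.

\begin{theorem}[Finite word length]\label{thm:digital}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] The bound of Theorem~\ref{thm:main}(a) is attained by a digital method with $\omega\le C\log^2(nd\lambda_1/\epsilon)$.
\item[(b)] There is an absolute constant $C_1$ with the following property. Let $\omega\ge\log_2(3nd)$, and let $m$ be a positive integer such that $k:=\lceil C_1m^2\sqrt{d\omega}\,\rceil\le d$ and $\lambda_k\ge4m^2$. Then every digital method with word length $\omega$ that solves the class needs at least $c\min\{D,\tau m\}$ iterations, even if each agent knows its own function completely.
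\end{enumerate}
\end{theorem}

In ridge regression, after division by the ridge parameter, $H\succeq I$ and $\tr(H-I)\le\kappa$. The trace condition number $\kappa$ is the mean squared norm of the features divided by the ridge parameter. This gives the profile $\lambda_j=1+\kappa/j$. The hard instances for Theorem~\ref{thm:main} with this profile satisfy $H_i\succeq I$ and $\tr(H-I)\le\kappa$, so they are of the same type.

\begin{corollary}[Polynomial separation]\label{cor:ridge}
Let $\lambda_j=1+\kappa/j$ for $j\le d$, and let $\tau\le D\le\kappa\le d$. Up to a factor $C\log(d/\epsilon)$, the iteration complexity of linear methods is
\[
\underbrace{D^{2/3}\kappa^{1/3}}_{\text{gossip alone}},\qquad
\underbrace{\tau\kappa^{1/3}}_{\text{PGA alone}},\qquad
\underbrace{\tau^{2/3}\kappa^{1/3}+\min\{D,\tau\kappa^{1/3}\}}_{\text{both}}.
\]
In particular, take a ring of $2D$ agents, a fixed $\epsilon$, and $d=\kappa\to\infty$.
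\begin{enumerate}
\item[(i)] If $\tau\asymp\kappa^{2/5}$ and $D\asymp\kappa^{3/5}$, a linear method with both operations needs $O(\kappa^{3/5}\log\kappa)$ iterations. Every linear method with only one of them needs $\Omega(\kappa^{11/15})$.
\item[(ii)] If $\tau\asymp\kappa^{31/40}$, $D\asymp\kappa^{17/20}$ and $\omega\ge C\log^2\kappa$, a digital method with both operations needs $O(\kappa^{17/20}\log\kappa)$ iterations. Every digital method with only one of them needs $\Omega(\kappa^{9/10}\omega^{-1/8})$.
\end{enumerate}
\end{corollary}

Lower bounds for quadratics apply to every larger class. The upper bound extends to functions whose Hessian varies by a bounded factor.

\begin{corollary}[Stable Hessians]\label{cor:stable}
Let Assumption~\ref{ass:net} hold. Suppose the $f_i$ are differentiable, $\nabla^2f$ is Lipschitz with a known constant, and $H:=\nabla^2f(0)$ obeys the eigenvalue bounds in Assumption~\ref{ass:profile}. Suppose also that $\gamma^{-1}H\preceq\nabla^2f(x)\preceq\gamma H$ on a known closed convex set $\cX\ni0$. Then a linear method achieves \eqref{eq:goal} for the minimizer of $f$ over $\cX$ in $C\gamma K^\star\log(\gamma d\lambda_1/\epsilon)$ iterations.
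\end{corollary}

An example is $\ell_2$-regularized logistic regression with features of norm at most one. On the ball of radius $\varrho$ about the origin it satisfies the hypothesis with $\gamma=e^\varrho$.

\section{Algorithm analysis}\label{sec:analysis}

The analysis bounds the cost of a call to $\Grad$, the quality of the preconditioner, and the error of the final loop. To cover rounding, we allow each column returned by $\Grad$ an error of norm at most
\begin{equation}\label{eq:eta}
\eta:=\frac{\epsilon}{16\,d\,q\,\lambda_1^{q}},
\end{equation}
provided that all agents receive the same result.

\begin{lemma}[Cost of a batch]\label{lem:batch}
A call to $\Grad$ with $p$ columns takes at most $\min\{p+2D,\,p\tau\}$ iterations.
\end{lemma}
\begin{proof}
One global average per column gives $p\tau$. For the other bound, fix a breadth-first spanning tree of depth $h\le D$. In iteration $j+h-a$, each agent at depth $a$ evaluates its gradient at $x_j$. It adds the partial sums for $x_j$ that its children sent in the previous iteration, and sends the result to its parent. The root has the $j$th sum in iteration $j+h$, and this sum then moves down one level per iteration. Each edge carries at most one vector per iteration in each direction.
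\end{proof}

The next lemma is the power scheme of \cite{HMT11} with inexact products.

\begin{lemma}[Preconditioner]\label{lem:prec}
With probability at least $2/3$, we have $H\preceq P\preceq8sH$ and $P\preceq8\lambda_1I$.
\end{lemma}
\begin{proof}
This is immediate for $k=0$, so let $k\ge1$. Let the columns of $V_1$ be $k$ leading orthonormal eigenvectors of $H$. The matrix $V_1^\tran\Omega$ is standard Gaussian of size $k\times(k+2)$. The mean of the inverse Wishart distribution gives $\E\|(V_1^\tran\Omega)^\dagger\|_F^2=k$, and $\E\|\Omega\|_F^2\le3d^2$. By Markov's inequality, with probability at least $2/3$,
\begin{equation}\label{eq:event}
\|(V_1^\tran\Omega)^\dagger\|^2\le6d,\qquad\|\Omega\|^2\le18d^2 .
\end{equation}
We work on this event. Each product with $H$ has error at most $2\eta$ per column. By \eqref{eq:eta}, the computed matrices therefore satisfy $\|Y-H^q\Omega\|\le1$ and $\|Z-HV\|\le1$.

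Let $z$ be a unit vector orthogonal to the range of $Y$, so that $\|\Omega^\tran H^qz\|\le1$. Write $H^qz=y_1+y_2$ with $y_1=V_1V_1^\tran H^qz$. Then $\|y_2\|\le s^q$ and
\[
\|y_1\|\le\sqrt{6d}\,\|\Omega^\tran y_1\|\le\sqrt{6d}\,\big(1+\sqrt{18}\,d\,s^q\big).
\]
Hence $\|H^qz\|\le16d^2s^q\le(2s)^q$. Jensen's inequality gives $\|Hz\|\le\|H^qz\|^{1/q}\le2s$. Thus $\|H(I-VV^\tran)\|\le2s$ and $\|H-ZV^\tran\|\le3s$. Symmetrizing, we obtain $H+sI\preceq P\preceq H+7sI$. The claims follow from $I\preceq H\preceq\lambda_1I$ and $1\le s\le\lambda_1$.
\end{proof}

\begin{lemma}[Heavy-ball steps]\label{lem:hb}
If the conclusion of Lemma~\ref{lem:prec} holds, then for all $t\ge0$,
\[
\|x^{(t)}-x^\star\|\le\Big(\sqrt{8\lambda_1}\,(2t+1)(1-\theta)^t+\frac\epsilon2\Big)\|x^\star\| .
\]
\end{lemma}
\begin{proof}
The eigenvalues of $P^{-1/2}HP^{-1/2}$ lie in $[\theta^2,1]$. Put $\beta=(1-\theta)^2$. Along an eigenvector with eigenvalue $a$, the coordinate $e_t$ of $P^{1/2}(x^{(t)}-x^\star)$ satisfies
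\[
e_{t+1}=(1+\beta-a)e_t-\beta e_{t-1}+\xi_t,\qquad e_{-1}=e_0 .
\]
Since $P\succeq I$, the vector formed by the errors $\xi_t$ has norm at most $\eta$. We have $|1+\beta-a|\le2\sqrt\beta$, so both characteristic roots have modulus $1-\theta$. The homogeneous solution with $\phi_{-1}=0$ and $\phi_0=1$ therefore obeys $|\phi_t|\le(t+1)(1-\theta)^t$. Now
\[
e_t=(\phi_t-\beta\phi_{t-1})e_0+\sum_{j=0}^{t-1}\phi_{t-1-j}\,\xi_j ,
\]
which gives $\|x^{(t)}-x^\star\|_P\le(2t+1)(1-\theta)^t\|x^\star\|_P+\eta/\theta^2$. It remains to use $I\preceq P\preceq8\lambda_1I$ and $\eta/\theta^2=8s\eta\le\epsilon/(2\lambda_1)\le\epsilon\|x^\star\|/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:digital}(a)]
By Lemmas~\ref{lem:prec} and~\ref{lem:hb}, a value $t_{\max}\lesssim\sqrt s\log(\lambda_1/\epsilon)$ gives \eqref{eq:goal}. Put $\ell=\min\{\tau,D\}$. By Lemma~\ref{lem:batch}, the number of iterations is at most
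\[
C\log(d\lambda_1/\epsilon)\Big(\min\{k+D,\,k\tau\}+\ell\sqrt{\lambda_{k+1}}\Big),
\]
where the first term is absent if $k=0$. The minimum over $k$ of the last factor is at most $\min\{D+\cT(\ell),\tau\cT(1)\}\le K^\star$.

For the digital version, each agent rounds the entries of its gradients to multiples of $\eta/\sqrt d$, and the integer multiples are summed exactly. This meets \eqref{eq:eta}. On the event \eqref{eq:event}, all query points have norm at most $Cd\lambda_1^q$; for the final loop this follows from Lemma~\ref{lem:hb}. Since $0\preceq H_i\preceq nH$, we have $\|\nabla f_i(x)\|\le n\lambda_1\|x\|+n$. All partial sums thus fit in words of length $C\log^2(nd\lambda_1/\epsilon)$. Outside that event, messages may be truncated and the output is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Replace each product $Hv$ by $(\nabla f(\delta v)-\nabla f(0))/\delta$. Because the Hessian is Lipschitz, a small enough common $\delta>0$ makes the error at most $2\eta$, and Lemma~\ref{lem:prec} applies. In the norm $\|\cdot\|_P$, the function $f$ is then $\gamma$-smooth and $(8s\gamma)^{-1}$-strongly convex on $\cX$. The accelerated gradient method of \cite[Section~3.3]{Lan20} queries only points of $\cX$. After $t$ steps from $x_0$ its objective error is at most $C\gamma\|x_0-x^\star\|_P^2/t^2$. Restarting it every $C\gamma\sqrt s$ steps therefore halves the distance to $x^\star$ each time. Use this method as the final loop and count iterations as above.
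\end{proof}

\section{Lower bounds}\label{sec:lower}

We use random instances. If $\|\hat x-x^\star\|\le\|x^\star\|/2$, then $\cos(\hat x,x^\star)\ge\sqrt3/2$. So \eqref{eq:goal} implies
\begin{equation}\label{eq:cos}
\E\cos(\hat x_i,x^\star)\ge\frac{\sqrt3-1}{3}>\frac15 ,
\end{equation}
and it suffices to contradict this inequality. In each instance $x^\star$ is supported on a known set of \emph{active} coordinates. We discard the other coordinates of the output, which does not increase its error.

\subsection{Rounds versus matrix--vector products}

Let $A$ and $B$ be independent Haar-distributed unitary matrices of order $w$. Write $\cplx^{2w}=E_1\oplus E_2$ with elements $(u,v)$, and fix a unit vector $e\in E_1$. For a real number $N\ge2$, define
\begin{equation}\label{eq:z}
U(u,v):=(Bv,Au),\qquad r:=\sqrt{1-1/N},\qquad z:=(I-rU)^{-1}e .
\end{equation}
A \emph{query} returns the product of one of $A,A^*,B,B^*$ with a vector, which may depend on a random seed and on all earlier answers. The order in which the four matrices are queried is fixed in advance. A \emph{phase} is a run of queries that involves only $A,A^*$ or only $B,B^*$.

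\begin{lemma}[Rounds versus queries]\label{lem:queries}
Let $c_0=10^{-4}$ and $N\le c_0w$. Suppose an algorithm makes $Q\le c_0w$ queries in $J$ phases, where $1\le J\le c_0N$. Then its output satisfies $\E\cos(\hat x,z)\le1/5$.
\end{lemma}

The proof computes the conditional mean of $z$ exactly. Its squared norm grows by a constant per phase, apart from a small total correction, whereas $\|z\|^2$ is close to $N$. We need one integral.

\begin{lemma}\label{lem:sphere}
Let $g$ be uniform on the unit sphere of $\cplx^m$ with $m\ge3$, and let $\|a\|\le1$. For every matrix $F$ with $m$ columns,
\[
\E\frac{\|Fg\|^2}{|1-a^*g|^2}\le\frac{\|F\|_F^2}{m-2}.
\]
\end{lemma}
\begin{proof}
Choose an orthonormal basis in which $a^*g=\|a\|g_1$, and let $F_j$ be the columns of $F$ in this basis. Averaging over the independent phases of the coordinates of $g$ removes the cross terms. The expectation becomes
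\[
\sum_j\|F_j\|^2\,\E\frac{|g_j|^2}{1-\|a\|^2|g_1|^2}\le\sum_j\|F_j\|^2\,\E\frac{|g_j|^2}{1-|g_1|^2}.
\]
For $j\ne1$ the last expectation is $1/(m-1)$ by symmetry. For $j=1$ it is $1/(m-2)$, since $|g_1|^2$ has the $\mathrm{Beta}(1,m-1)$ distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queries}]
Fix the seed, and let $\E_t$ denote expectation given the first $t$ answers.

\emph{Step 1: the conditional mean.}
Let $T_t$ equal $U$ on the subspace where $U$ is known after $t$ queries, and zero on its orthogonal complement. This is a partial isometry, and both $\ker T_t$ and $\ker T_t^*$ split along $E_1\oplus E_2$. By linearity, and by granting extra information if necessary, we may assume that every query is a unit vector in the unexplored part. A query to $A$ or $A^*$ then gives
\[
T_{t+1}=T_t+gh^*,\qquad h\in\ker T_t\cap E_1,\quad g\in\ker T_t^*\cap E_2,\quad\|g\|=\|h\|=1 .
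\]
For $A$, the algorithm chooses $h$ and the answer $g$ is uniformly distributed. For $A^*$, it chooses $g$ and the answer $h$ is uniformly distributed. Queries to $B$ and $B^*$ are symmetric. Given the answers, the unexplored parts of $A$ and $B$ are independent Haar isometries. These statements follow by induction from the invariance of Haar measure.

In particular, the conditional law of $U-T_t$ is invariant under multiplication by a complex number $\zeta$ of modulus one. The matrix $T_t+\zeta(U-T_t)$ has norm at most one for $|\zeta|\le1$, so $(I-rT_t-r\zeta(U-T_t))^{-1}$ is analytic on the closed disc. The mean value property gives
\[
\E_t(I-rU)^{-1}=(I-rT_t)^{-1}=:G_t .
\]
Thus $G_t$ and $X_t:=G_te=\E_tz$ are martingales, with $G_0=I$.

\emph{Step 2: two identities.}
We omit the index $t$ where possible. Let $\Pin=I-T^*T$ and $\Pout=I-TT^*$ be the projectors onto $\ker T$ and $\ker T^*$. The classical formulas for the Poisson kernel of a contraction read
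\begin{equation}\label{eq:poisson}
G+G^*-I=G^*\big(N^{-1}I+r^2\Pin\big)G=G\big(N^{-1}I+r^2\Pout\big)G^* .
\end{equation}
They are verified by multiplying on the two sides by $I-rT$ and its adjoint. We draw three consequences.

First, unit vectors $h\in\ker T$ and $g\in\ker T^*$ satisfy $Gh=h$ and $G^*g=g$. Hence
\begin{equation}\label{eq:unit}
r\|\Pout G^*h\|\le1,\qquad r\|\Pin Gg\|\le1,\qquad\|Gg\|^2\le N .
\end{equation}
Second, $e^*(G_t+G_t^*-I)e$ has mean one, and $r^2\ge1/2$. Hence
\begin{equation}\label{eq:frontier}
\E\|\Pin_tX_t\|^2\le r^{-2}\le2 .
\end{equation}
Third, let $\cN=\ker T\cap\ker T^*$, with projector $\Pi_{\cN}$. The matrix $G$ fixes every vector of $\cN$, and $\dim\cN\ge2w-2Q$. Taking traces in \eqref{eq:poisson} gives
\begin{equation}\label{eq:Y}
Y_t:=\tr(G+G^*-I)-2w+2Q\ \ge\ r^2\|G(\Pout-\Pi_{\cN})\|_F^2 .
\end{equation}
So $Y_t$ is a nonnegative martingale with $Y_0=2Q$. Let $\chi_t$ be the indicator that $Y_j\le40Q$ for all $j\le t$. Doob's maximal inequality gives $\Prob(\chi_Q=0)\le1/20$.

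\emph{Step 3: one query.}
Consider a phase that involves $A$ and $A^*$. Let $\Pi_t$ be the projector onto $\ker T_t\cap E_1$, and put $M_t=\|\Pi_tX_t\|^2$. The Sherman--Morrison formula gives
\[
\Delta_t:=X_{t+1}-X_t=\frac{r\,h^*X_t}{1-r\,h^*Gg}\,Gg .
\]
The answer is uniform on the unit sphere of a space of dimension $m\ge w-Q$, and $m-2\ge w/2$. By \eqref{eq:unit}, Lemma~\ref{lem:sphere} applies whether the answer is $g$ or $h$.

Suppose the query is to $A$ and $\chi_t=1$. Let $\Pi_{\cR}$ be the projector onto $\cR=\ker T^*\cap E_2$, the space in which $g$ lies. This space is the orthogonal sum of $\cN\cap E_2$ and a subspace of the range of $\Pout-\Pi_{\cN}$. On $\cN\cap E_2$, the matrix $G$ acts as the identity and $\Pi_tG$ vanishes. So \eqref{eq:Y} gives
\[
r^2\|G\Pi_{\cR}\|_F^2\le w+40Q,\qquad r^2\|\Pi_tG\Pi_{\cR}\|_F^2\le40Q .
\]
By Lemma~\ref{lem:sphere}, $\E_t\|\Delta_t\|^2\le3|h^*X_t|^2$ and $\E_t\|\Pi_t\Delta_t\|^2\le\frac12|h^*X_t|^2$. The projector $\Pi_{t+1}=\Pi_t-hh^*$ is known before the answer, and $\E_t\Delta_t=0$. Therefore
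\begin{equation}\label{eq:forward}
\E_t\|\Delta_t\|^2\le3|h^*X_t|^2,\qquad\E_tM_{t+1}\le M_t-\tfrac12|h^*X_t|^2 .
\end{equation}

Suppose the query is to $A^*$. Now $Gg$ is known before the answer. By Lemma~\ref{lem:sphere}, its coefficient in $\Delta_t$ has conditional second moment at most $2r^2M_t/w$. We also have $M_{t+1}\le\|\Pi_tX_{t+1}\|^2$ and $\E_t\Delta_t=0$. Using \eqref{eq:unit}, we obtain
\begin{equation}\label{eq:backward}
\E_t\|\Delta_t\|^2\le\frac{2Nr^2M_t}{w},\qquad\E_tM_{t+1}\le M_t+\frac{2M_t}{w}.
\end{equation}

\emph{Step 4: summation.}
Let $a_t=\E[\chi_t|h^*X_t|^2]$ if query $t+1$ is to $A$ or $B$, and $a_t=0$ otherwise. Since $\chi_{t+1}\le\chi_t$, the bounds \eqref{eq:frontier}, \eqref{eq:forward} and \eqref{eq:backward} give
\[
\E[\chi_{t+1}M_{t+1}]\le\E[\chi_tM_t]-\frac{a_t}2+\frac4w
\]
throughout the phase. At its start, $\E M_t\le2$. The same holds in a phase that involves $B$ and $B^*$, with $E_1$ and $E_2$ exchanged. Summing over all phases yields $\sum_ta_t\le4J+8Q/w$. By the martingale property and the first inequalities in \eqref{eq:forward} and \eqref{eq:backward},
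\begin{equation}\label{eq:mean}
\E[\chi_Q\|X_Q\|^2]\le1+\sum_{t<Q}\E[\chi_t\|\Delta_t\|^2]\le1+12J+\frac{24Q}w+\frac{2NQ}w\le16c_0N .
\end{equation}

\emph{Step 5: the norm of $z$.}
The matrix $V=BA$ is Haar distributed. Regarding $e$ as a vector in $\cplx^w$, we have $e^*z=\sum_{j\ge0}r^{2j}e^*V^je$. The terms are orthogonal in $L^2$, because the law of $V$ is invariant under a change of phase. For $j\ge1$ it is known that $\E|\tr V^j|^2=\min\{j,w\}$ \cite{DE01}. By invariance under conjugation we may average over $e$ on the unit sphere, which gives
\[
\E|e^*V^je|^2=\frac{\E|\tr V^j|^2+w}{w(w+1)}\le\frac2w .
\]
Hence $\E|e^*z-1|^2\le2N/w\le2c_0$. Identity \eqref{eq:poisson} with $T=U$ shows that $\|z\|^2/N=2\Real e^*z-1$. Therefore $\E\big|\|z\|/\sqrt N-1\big|\le2\sqrt{2c_0}$.

Let $y=\hat x/\|\hat x\|$, with $y=0$ if $\hat x=0$. Both $y$ and $\chi_Q$ are determined by the answers, so $\E[\chi_Q\inprod yz]=\E[\chi_Q\inprod y{X_Q}]$. With \eqref{eq:mean} we conclude that
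\[
\E\cos(\hat x,z)\le\Prob(\chi_Q=0)+\E\Big|\frac{\|z\|}{\sqrt N}-1\Big|+\frac{\E[\chi_Q\inprod y{X_Q}]}{\sqrt N}
\le\frac1{20}+2\sqrt{2c_0}+4\sqrt{c_0}<\frac15 .\qedhere
\]
\end{proof}

\subsection{From linear systems to networks}

Number the agents so that agents 1 and 2 are at distance $D$. By induction on $t$, everything that an agent has seen after $t$ iterations is determined by the seed, the global averages so far, and the functions held within distance $t$ of it. We use this in the following form.

\begin{lemma}[Separated zones]\label{lem:zones}
Let $D\ge2K+2$, and suppose that only $f_1$ and $f_2$ vary with the instance. Call the agents within distance $K$ of agent $a\in\{1,2\}$ its zone. The two zones are disjoint. During the first $K$ iterations, an agent outside the zone of $a$ depends on $f_a$ only through the global averages. Some agent, called the witness, lies in neither zone.
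\end{lemma}
\begin{proof}
Only the last claim remains to be shown. Take the agent at distance $K+1$ from agent 1 on a shortest path to agent 2. If the graph has no edges, take any third agent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Suppose that a method solves the class in $K$ iterations. We first note that
\begin{equation}\label{eq:trivial}
K\ge\min\{\tau,D\}.
\end{equation}
Indeed, take all $H_i=I$, let $b_1$ be $\pm n$ times a fixed unit vector, and let the other $b_i$ vanish. In fewer iterations agent 2 learns nothing about the sign, so it cannot satisfy \eqref{eq:goal} for both signs.

\emph{The hard instance.}
Identify $4w$ active coordinates with $(u,v)\in\cplx^{2w}$. With the notation \eqref{eq:z}, put $\rho=r/(1-r)^2$ and $b=(I-rU)^*e/\sqrt{1+r^2}$, which is a unit vector. Define
\begin{equation}\label{eq:instance}
\begin{aligned}
f_1(x)&=\tfrac12\|x\|^2+\tfrac{n\rho}2\|v-Au\|^2,\\
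f_2(x)&=\tfrac12\|x\|^2+\tfrac{n\rho}2\|u-Bv\|^2-n\inprod bx,
\end{aligned}
\end{equation}
and $f_i(x)=\frac12\|x\|^2$ for $i\ge3$. On the active coordinates,
\[
H=I+\rho(I-U)^*(I-U)=(1-r)^{-2}(I-rU)^*(I-rU).
\]
These eigenvalues lie in $[1,16N^2]$, and the others equal one. The solution $x^\star$ is a positive multiple of $z$.

Let $S_A(u,v)=(A^*v,Au)$ and $S_B(u,v)=(Bv,B^*u)$, extended by zero on the other coordinates. Then $S_A^2=S_B^2=\Pi$, the projector onto the active coordinates. Moreover,
\begin{equation}\label{eq:grads}
\nabla f_1(x)=x+n\rho(\Pi-S_A)x,\qquad
\nabla f_2(x)=x+n\rho(\Pi-S_B)x-\frac{n(e-rS_Be)}{\sqrt{1+r^2}} .
\end{equation}
Each gradient requires one product with $S_A$ or $S_B$, that is, two queries.

\emph{Choice of parameters.}
Suppose that $1\le\ell\le L\le c\,\cT(\ell)$ with $c$ small enough. Set $N=6L/(c_0\ell)$ and $w=\lceil6L/c_0^2\rceil$. Then Lemma~\ref{lem:queries} applies to algorithms with
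\begin{equation}\label{eq:budget}
Q\le4L,\qquad J\le6L/\ell .
\end{equation}
We check that \eqref{eq:instance} belongs to the class. Let $k=\lceil\cT(\ell)/2\rceil$. From $2\ell\le\cT(\ell)\le d+\ell$ we get $k\le d$. From $\cT(\ell)\le k-1+\ell\sqrt{\lambda_k}$ we get $\sqrt{\lambda_k}\ge\cT(\ell)/(2\ell)$. For small $c$ it follows that $4w\le k$ and $16N^2\le\lambda_k$. So Assumption~\ref{ass:profile} holds, and in addition $\tr(H-I)\le k(\lambda_k-1)$.

\emph{Part (b).}
Let $\ell=\min\{\tau,D\}$, and suppose that $K\le c\,\cT(\ell)$. By \eqref{eq:trivial} we may take $L=K$. Cut the iterations into blocks after every multiple of $\tau$ and every multiple of $D$. There are at most $K/\tau+K/D+1\le3K/\ell$ blocks. A gradient evaluated by agent 2 in iteration $t$ cannot affect a query of agent 1 before iteration $t+D$, unless an average occurs in between. So it affects no query of agent 1 in the same block.

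We can therefore simulate each block by making all queries of agent 1 first and all queries of agent 2 afterwards. The other functions are known. The simulation satisfies \eqref{eq:budget} and produces the output of every agent. Lemma~\ref{lem:queries} then contradicts \eqref{eq:cos}.

\emph{Part (c).}
By (b), it suffices to prove $K\gtrsim\min\{D,\tau\cT(1)\}$. This holds if $D<2K+2$, since $K\ge1$. Otherwise Lemma~\ref{lem:zones} applies, and the number of averages $R=\lfloor K/\tau\rfloor$ is at least one by \eqref{eq:trivial}. Suppose that $R\le c\,\cT(1)$, and take the instance with $\ell=1$ and $L=R$.

Call a quantity \emph{public} if it is a function of the seed and the averages so far. Every common quantity is public, because the witness can compute it. We claim that all query points, gradients, messages and submitted vectors have the following form, with $y$ and $y'$ public:
\[
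y+S_Ay'\ \text{ in the zone of agent 1},\qquad y+S_By'\ \text{ in the zone of agent 2},\qquad y\ \text{ elsewhere}.
\]
This follows by induction over the steps of the method. A term with $S_A$ or $S_B$ originates at agent 1 or agent 2 and travels at most one edge per iteration, so it stays in the corresponding zone. Public linear combinations preserve each form. Gradient evaluations do so too, by \eqref{eq:grads} and $S_A^2=S_B^2=\Pi$.

Every average is thus of the form $y+S_Ay'+S_By''$, where the three vectors are determined by the seed and the earlier averages. All $R$ averages, and with them the output of the witness, can be computed with $4R$ queries in $2R$ phases. This satisfies \eqref{eq:budget}, and Lemma~\ref{lem:queries} again contradicts \eqref{eq:cos}. Hence $K\ge\tau R>c\tau\cT(1)$.
\end{proof}

\subsection{Rounds versus bits}

Let $U_1,\ldots,U_m$ be independent Haar-distributed matrices in $SO(w)$. Alice knows those with odd index, and Bob knows those with even index. Fix a unit vector $z_0\in\reals^w$, and put $z_j=U_jz_{j-1}$ and $z=(z_1,\ldots,z_m)$. In a round, each party sends one message of prescribed length.

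\begin{lemma}[Rounds versus bits]\label{lem:bits}
There is an absolute constant $C_0$ with the following property. Suppose that a protocol with shared randomness has $R\le m/200$ rounds and sends $L$ bits in total, where
\begin{equation}\label{eq:bits}
w^2\ge C_0\,m\big(L+mw\ln(3w)\big).
\end{equation}
Then every output computed from the seed and the messages satisfies $\E\cos(\hat x,z)\le1/5$.
\end{lemma}

The order of disclosure in the proof is borrowed from pointer chasing \cite{NW93}. Here, however, the messages can be much longer than the description of one vector, so the next vector need not be close to uniform. We instead remove the directions in which its conditional second moment is large, and show that little is lost.

\begin{proof}
Fix the seed. Write the messages as $M_1,\ldots,M_{2R}$, with Bob speaking first, and let $M_j$ be empty for $j>2R$. Thus $M_j$ is sent by the party that does not own $U_j$. Fix a $1/w$-net of the unit ball of $\reals^w$, contained in the ball and with at most $(3w)^w$ points.

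\emph{An extended protocol.}
We insert extra messages $a_1,\ldots,a_m$ and write
\[
\cH_j=(M_1,a_1,\ldots,M_j,a_j),\qquad\cH_j^-=(\cH_{j-1},M_j).
\]
Put $a_0=z_0$. For $j\ge1$, define
\[
v_j=U_ja_{j-1},\qquad\Sigma_j=\E[v_jv_j^\tran\mid\cH_{j-1}].
\]
Let $\Gamma_j$ be the spectral projector of $\Sigma_j$ for the eigenvalues larger than $4/w$. The message $a_j$ is a net point nearest to $(I-\Gamma_j)v_j$. The owner of $U_j$ can compute it, so $\cH_m$ is the transcript of a deterministic two-party protocol.

Given any prefix of such a transcript, the inputs of the two parties are independent. In particular, $M_j$ does not change the conditional law of $v_j$. So $(I-\Gamma_j)v_j$ has second moment at most $(4/w)I$ given $\cH_j^-$. Allowing for the rounding error, we get
\begin{equation}\label{eq:spread}
\E[a_ja_j^\tran\mid\cH_j^-]\preceq\frac9wI .
\end{equation}

\emph{The removed parts are small.}
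Let $s_j=\E\|\Gamma_jv_j\|^2$. Then $s_1=0$ because $\Sigma_1=I/w$, and
\begin{equation}\label{eq:rank}
s_j=\E\tr(\Gamma_j\Sigma_j)\ge\frac4w\,\E\rank\Gamma_j .
\end{equation}
Condition on $\cH_j^-=h$, where $j<m$. Then $a_j$ and $U_{j+1}$ are independent, with laws that we call $\nu_h$ and $\pi_h$. Write $\Gamma_{j+1}=\Gamma(h,a_j)$, and define
\[
\varphi_h(U)=\Big(\E_{a\sim\nu_h}\|\Gamma(h,a)Ua\|^2\Big)^{1/2}.
\]
By \eqref{eq:spread}, $\varphi_h$ is $(3/\sqrt w)$-Lipschitz in the Frobenius norm. Its mean $\mu_h$ under Haar measure satisfies $\mu_h^2\le w^{-1}\E_{a\sim\nu_h}\rank\Gamma(h,a)$.

For $w\ge3$, a $1$-Lipschitz function on $SO(w)$ exceeds its Haar mean by $t$ with probability at most $e^{-cwt^2}$ \cite[Chapter~5]{Mec19}. Hence $\psi=\max\{\varphi_h-\mu_h,0\}$ satisfies $\E_{\mathrm{Haar}}\exp(cw^2\psi^2)\le2$, with a smaller $c$. The variational formula for relative entropy gives
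\[
\E_{\pi_h}\varphi_h^2\le2\mu_h^2+2\,\E_{\pi_h}\psi^2\le2\mu_h^2+\frac C{w^2}\big(\mathrm{KL}(\pi_h\,\|\,\mathrm{Haar})+1\big).
\]
Now average over $h$. The left side becomes $s_{j+1}$. By \eqref{eq:rank}, the first term on the right becomes at most $s_{j+1}/2$. The relative entropy becomes the mutual information $\mathrm I(U_{j+1};\cH_j^-)\le\mathrm I(U_{j+1};\cH_m)$. Therefore
\[
s_{j+1}\le\frac C{w^2}\big(\mathrm I(U_{j+1};\cH_m)+1\big).
\]
The matrices $U_j$ are independent, so $\sum_j\mathrm I(U_j;\cH_m)$ is at most the entropy of $\cH_m$. That entropy is at most $L+mw\ln(3w)$. By \eqref{eq:bits}, $m\sum_js_j\le C/C_0$.

\emph{Conclusion.}
We have $z_j-a_j=U_j(z_{j-1}-a_{j-1})+(v_j-a_j)$ and $\|v_j-a_j\|\le\|\Gamma_jv_j\|+1/w$. Since $U_j$ is orthogonal,
\[
\big(\E\|z_j-a_j\|^2\big)^{1/2}\le\sum_{i=1}^m\Big(\sqrt{s_i}+\frac1w\Big)\le\Big(m\sum_{i=1}^ms_i\Big)^{1/2}+\frac mw=:\delta .
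\]
Let $y=(y_1,\ldots,y_m)$ be the normalized output. For $j>2R$, it is determined by $\cH_j^-$. So \eqref{eq:spread} gives $\E\inprod{y_j}{z_j}\le(\delta+3/\sqrt w)(\E\|y_j\|^2)^{1/2}$. The first $2R$ blocks contribute at most $\sqrt{2R}$ to $\inprod yz$. Since $\|z\|=\sqrt m$, the Cauchy--Schwarz inequality yields
\[
\E\cos(\hat x,z)\le\sqrt{2R/m}+\delta+3/\sqrt w .
\]
The first term is at most $1/10$. Condition \eqref{eq:bits} implies $w\ge C_0m^2$, so the other two sum to at most $1/10$ when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digital}(b)]
Let $w=\lfloor k/m\rfloor$, and split $mw$ active coordinates into blocks $x_1,\ldots,x_m\in\reals^w$. Put $x_0=z_0/m^2$. Each agent holds half the squared norm of the remaining coordinates. In addition, agent 1 holds the terms with odd $j$, and agent 2 those with even $j$, of
\[
\frac{nm^2}2\sum_{j=1}^m\|x_j-U_jx_{j-1}\|^2 ,
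\]
with the additive constant dropped. On the active coordinates, $H=m^2(I-S)^\tran(I-S)$ for a block shift $S$ with $\|S\|\le1$ and $S^m=0$. Since $\|(I-S)^{-1}\|\le m$, these eigenvalues lie in $[1,4m^2]$. Only agent 1 has a linear term, and $\|b_1\|=n$. So Assumption~\ref{ass:profile} holds, and $x^\star=z/m^2$.

Suppose that a digital method solves the class in $K$ iterations. Then $K\ge1$ by \eqref{eq:trivial}, and we are done unless $D\ge2K+2$ and $R=\lfloor K/\tau\rfloor\le m/200$. In that case we use Lemma~\ref{lem:zones}. Given the averages, Alice can simulate the zone of agent 1, and Bob can simulate all other agents. At each average, each party sends the sum of the integer vectors submitted by its agents. The messages determine all averages, and hence the output of the witness.

Because $\omega\ge\log_2(3nd)$, this protocol sends $L\le6Rd\omega\le md\omega$ bits, and $mw\ln(3w)\le d\omega$. For large $C_1$ we have $w\ge\frac12C_1m\sqrt{d\omega}$, which implies \eqref{eq:bits}. Lemma~\ref{lem:bits} then contradicts \eqref{eq:cos}.
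\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
For $1\le\ell\le\kappa\le d$, balancing $k+1$ against $\ell\sqrt{\kappa/(k+1)}$ gives $\cT(\ell)\asymp\ell^{2/3}\kappa^{1/3}$. The three complexities follow from Theorem~\ref{thm:main}, applied with $\tau=\infty$, with $D=\infty$, and with both finite. Part (i) follows by substitution.

In (ii), the upper bound is Theorem~\ref{thm:digital}(a). Without averaging, Theorem~\ref{thm:main}(b) gives $K\gtrsim D^{2/3}\kappa^{1/3}\asymp\kappa^{9/10}$. Without gossip, take $m=\lfloor c(\kappa/\omega)^{1/8}\rfloor$. If $m\ge1$ and $c$ is small, the integer $k$ in Theorem~\ref{thm:digital}(b) satisfies $4m^2k\le\kappa$. Then $k\le d$ and $\lambda_k\ge4m^2$, so $K\gtrsim\tau m\asymp\kappa^{9/10}\omega^{-1/8}$. If $m=0$, the same bound follows from \eqref{eq:trivial}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For strongly convex quadratics with exact gradients, the expression $K^\star$ in \eqref{eq:T} gives the trade-off between the graph, the averaging period and the spectrum. It is tight up to a logarithmic factor among linear methods, and among all methods when $D\le\cT(\min\{\tau,D\})$. With a flat spectrum in high dimension, the faster of the two operations suffices. With a decaying spectrum, gossip supplies throughput and PGA supplies low delay, and their combination can be polynomially faster than either.

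Three questions remain. We have not determined the complexity of digital methods. We expect that it can lie below $K^\star$ in high dimension, where a small matrix fits into one averaged vector. Our hard instances concentrate the data on two agents, and bounds on heterogeneity may change the answer. Finally, we have not treated the stochastic nonconvex setting of \cite{FJ24}, where a fixed preconditioner need not remain accurate.

\end{document}
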